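\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,esint,geometry,hyperref}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diver}{div}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{Morse index and a priori bounds up to dimension nine for a stationary mean field game system with supercritical aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a stationary discounted mean field game system on the torus, with a quadratic Hamiltonian, Lipschitz data, a positive initial density, and a local coupling that rewards aggregation. No convexity and no upper bound on the growth of the coupling are assumed. In dimension $d\le 9$, we prove a uniform $C^{2,\alpha}$ bound for equilibria of Morse index zero when the coupling is mass supercritical. For $3\le d\le 9$, we prove it for equilibria of any given index when the coupling is Sobolev supercritical. Under these assumptions, a curve of stable solutions cannot blow up at a finite strength of the coupling: it can only stop at classical solutions where the linearized system is singular. For $d\ge 10$ the bound fails, for a coupling of exponential type and uniformly Lipschitz data.
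\end{abstract}

\section{Introduction}

The theory of Mean Field Games (MFG for short), due to Lasry-Lions \cite{LL} and Huang-Malham\'e-Caines \cite{HMC}, describes equilibria of differential games with a continuum of players. When the players are attracted to crowded regions, the monotonicity condition of \cite{LL} fails and there may be many equilibria.

In this situation Briani and Cardaliaguet \cite{BC} singled out the \emph{stable solutions}, at which the linearized system has only the trivial solution. Berry, Ley and Silva \cite{BLS} showed that such solutions persist under perturbations, are approximated by finite elements, and attract Newton's iterates. They work with the system
\begin{equation}\label{eq:mfg}
\begin{cases}
-\Delta u+\frac12|Du|^2+\lambda u=f(m)+V & \text{in }\TT^d,\\
-\Delta m-\diver(mDu)+\lambda m=\lambda m_0 & \text{in }\TT^d,
\end{cases}
\end{equation}
of \cite[Chapter 7]{BFY}, with $\lambda>0$, $V=0$ and a bounded coupling $f$. Their results justify each step of a continuation method, in which a solution is followed as a parameter varies (see \cite{LS} for such computations). They leave open how a curve of stable solutions can end when $f$ is unbounded. It may lose its stability, or it may blow up while remaining stable.

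Blow-up is the main difficulty for aggregating couplings such as $f(m)=-m^\theta$. For the ergodic problem, Cirant \cite{C} identified two critical exponents, which for a quadratic Hamiltonian are the mass exponent $2/d$ and the Sobolev exponent $2/(d-2)$. He proved existence below the first, existence for weak couplings below the second, and a non-existence result in $\RR^d$ above the second. Local minimizers, ground states and mountain pass solutions have since been constructed up to the Sobolev exponent \cite{CCV,CKWZ,KTZ,LLWW}. These works allow other Hamiltonians than ours. We know of no a priori bound beyond the Sobolev exponent for an aggregating MFG system that does not reduce to one equation.

\medskip
Our main contribution is such a bound, with no upper restriction on the growth of $f$. We introduce the pressure $p(s)=-\int_0^s\tau f'(\tau)\,d\tau$ and assume that
\[
sp'(s)\ge(1+\theta)\,p(s)>0\quad\text{for large } s .
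\]
This allows $-s^\theta$, $-e^s$ and $-e^{e^s}$. We take $V$ and $m_0$ Lipschitz and $m_0$ positive. Solutions to \eqref{eq:mfg} are critical points of a potential and thus have a Morse index, which is constant along curves of stable solutions. Theorem~\ref{thm:main} below states that the solutions of index at most $k$ are bounded in $C^{2,\alpha}(\TT^d)$ if
\[
d\le 9,\quad k=0,\quad\theta>\frac2d,\qquad\text{or}\qquad 3\le d\le 9,\quad k\text{ arbitrary},\quad\theta>\frac2{d-2}.
\]
No bound on the energy or on any norm of the solution is assumed. Theorem~\ref{thm:counter} shows that the statement is false for every $d\ge10$. That example uses a nonzero $V$, and we do not know whether one can take $V=0$.

We give two applications. In the above cases, a curve of stable solutions for the couplings $\kappa f$ can stop at a finite $\kappa$ only by accumulating at classical solutions which are not stable (Corollary~\ref{cor:continuation}). For pure powers, the bound extends to $d\ge10$ below the Joseph-Lundgren exponent (Proposition~\ref{prop:power}).

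\medskip
The closest earlier results concern the equation $-\Delta\phi=N(\phi)$, for which the word ``stable'' usually means index zero. Cabr\'e, Figalli, Ros-Oton and Serra \cite{CFRS} proved that its solutions of index zero satisfy an interior H\"older bound when $N\ge0$ and $d\le9$, and Cabr\'e \cite{Cab} gave a quantitative proof. Bounds in terms of the index go back to Bahri and Lions \cite{BL}. They were obtained for supercritical $N$ and $3\le d\le9$ by Figalli and Zhang \cite{FZ}, and without convexity of $N$ in \cite{X}. We borrow the test functions of \cite{CFRS,SZ}, the use of the radial derivative in $L^1$ from \cite{Cab}, and the idea of combining the index with a Pohozaev identity from \cite{FZ}.

The ergodic quadratic system reduces to a single equation because its stationary flux $Dm+mDu$ vanishes. For \eqref{eq:mfg} this flux is $mD\psi$, where $\psi$ solves an elliptic equation whose coefficient is the unknown, possibly unbounded, density $m$. It enters the equation for $\sqrt m$ through $|D\psi|^2$, a term of critical scaling, and it makes the second variation nonlocal. Moreover, the population may collapse to points while $u\to-\infty$. The core of our argument is that a bound on the index makes $m$ a Muckenhoupt weight, with a constant that is polynomial in $\|\psi\|_{L^\infty}$, whereas $\psi$ is only logarithmic in $m$. This mismatch closes the estimates. It allows us to exclude collapse and to show that $\psi$ is H\"older continuous in every dimension. The condition $d\le9$ is used only afterwards.

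\medskip
Section~\ref{sec:mfg} contains the assumptions, the definition of the index and the main statements. In Section~\ref{sec:reform} we rewrite the system and its second variation. Section~\ref{sec:alldim} gives the estimates that hold in every dimension, and Section~\ref{sec:nine} concludes the proof. The applications are in Section~\ref{sec:appl}. A scalar estimate and the counterexample are proved in the appendices.

\paragraph{Notations} We set $\TT^d=\RR^d/\mathbb Z^d$. Integrals without a domain are over $\TT^d$, or over the support of the test function, and $\fint$ denotes an average. We write $s_+=\max\{s,0\}$ and $\log_+s=(\log s)_+$. Balls $B_r$ appearing in the same formula are concentric. A solution to \eqref{eq:mfg} is a pair of $C^2$ functions with $m>0$.

\section{The mean field game system}\label{sec:mfg}

\subsection{Assumptions}

We fix $\lambda>0$, $A\ge1$, $\theta>0$ and an integer $k\ge0$, and we use the following conditions.
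\begin{itemize}
\item[\bf(H1)] $\int m_0=1$, $m_0\ge1/A$ and $\|m_0\|_{W^{1,\infty}}+\|V\|_{W^{1,\infty}}\le A$.
\item[\bf(H2)] $f\in C^2((0,\infty))$, the functions $f(s)$ and $sf'(s)$ are bounded on $(0,1]$, and $sp'(s)\ge(1+\theta)p(s)>0$ for all large $s$.
\item[\bf(H3)] Either (a) $k=0$ and $\theta>2/d$, or (b) $d\ge3$ and $\theta>2/(d-2)$.
\end{itemize}
The growth condition in (H2) holds for $f(s)=-s^\theta$. It also holds whenever $-s^{1-\theta'}f'(s)$ is eventually positive and nondecreasing for some $\theta'>\theta$. Under (H1) and (H2), solutions belong to $W^{3,q}(\TT^d)$ for every finite $q$, and $\int m=1$.

We write
\[
g=-f,\qquad G(s)=\int_0^sg,\qquad\gamma(s)=sg'(s)=p'(s),
\]
so that $p=sg-G$. For $s$ larger than some $s_0$, the function $p(s)/s^{1+\theta}$ is positive and nondecreasing, and
\[
g(s)=g(s_0)-\frac{p(s_0)}{s_0}+\frac{p(s)}s+\int_{s_0}^s\frac{p(\tau)}{\tau^2}\,d\tau,
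\qquad 0\le\int_{s_0}^s\frac{p(\tau)}{\tau^2}\,d\tau\le\frac{p(s)}{\theta s}.
\]
Hence there is a constant $A_f$ such that, for all $s>0$,
\begin{equation}\label{eq:structure}
g\ge2\lambda\log_+s-A_f,\qquad sg\le(1+1/\theta)\,p+A_fs,\qquad(1+\theta)\,p\le s\gamma+A_fs .
\end{equation}
In particular $g$, $\gamma$ and $p/s$ are bounded from below, $p\le s(g+A_f)$, and $\theta g\le\gamma+C$.

\subsection{Stable solutions and Morse index}

\begin{defi}[Stable solutions \cite{BC,BLS}]
A solution $(u,m)$ is \emph{stable} if the system
\begin{equation}\label{eq:lin}
\begin{cases}
-\Delta v+Du\cdot Dv+\lambda v=f'(m)\rho,\\
-\Delta\rho-\diver(\rho Du)+\lambda\rho=\diver(mDv)
\end{cases}
\end{equation}
has no classical solution on $\TT^d$ other than $(0,0)$.
\end{defi}

The potential of the game is
\[
J(m,j)=\int\frac{|j-Dm|^2}{2m}-G(m)+Vm,\qquad\text{subject to}\quad\diver j=\lambda(m-m_0).
\]
Here $(Dm-j)/m$ is the feedback used by the players. Let $(u,m)$ be a solution and $j=Dm+mDu$. The first variation of $J$ in a direction $(\rho,z)$ with $\diver z=\lambda\rho$ is
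\[
\int Du\cdot(z-D\rho)+\big(f(m)+V-\tfrac12|Du|^2\big)\rho ,
\]
which vanishes by the first equation in \eqref{eq:mfg}. We minimize the second variation with respect to $z$. For $\rho\in H^1(\TT^d)$ with $\int\rho=0$, this gives
\begin{equation}\label{eq:Q}
Q(\rho)=\min_{\diver z=\lambda\rho}\int\frac{|z-D\rho-\rho Du|^2}m+f'(m)\rho^2=\int m|Dv_\rho|^2+f'(m)\rho^2,
\end{equation}
where $v_\rho$ is determined, up to a constant, by the second equation in \eqref{eq:lin}.

\begin{defi}[Morse index]
The \emph{index} of $(u,m)$ is the largest dimension of a subspace on which $Q$ is negative definite.
\end{defi}

Solutions that locally minimize $J$ have index zero.

\begin{lem}\label{lem:index}
A solution is stable if and only if $Q$ is nondegenerate. The index is finite. It is locally constant near a stable solution, for the uniform convergence of $Du$, $m$ and $f'(m)$.
\end{lem}

\begin{proof}
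By the well-posedness of the Fokker-Planck equation \cite[Lemma 2.2]{BLS}, $(\int m|Dv_\rho|^2)^{1/2}$ is equivalent to the $H^1$ norm of $\rho$. Thus $Q$ is a compact perturbation of a coercive form, and it depends continuously on the three functions above. Its index is therefore finite, and locally constant where $Q$ is nondegenerate.

The bilinear form of $Q$ is $\langle f'(m)\rho+\Delta v_\rho-Du\cdot Dv_\rho-\lambda v_\rho,\rho'\rangle$. So $\rho$ lies in its kernel exactly when $(v_\rho,\rho)$ is a weak solution to \eqref{eq:lin} for some choice of the constant in $v_\rho$. Weak solutions are classical by \cite[Lemma 2.7]{BLS}. Finally, every solution to \eqref{eq:lin} has $\int\rho=0$, and $\rho=0$ implies $v=0$.
\end{proof}

We can now state the main results.

\begin{thm}[A priori bounds]\label{thm:main}
Assume (H1), (H2), (H3) and $d\le9$, and let $\alpha\in(0,1)$. There is a constant $C=C(d,\lambda,A,f,\theta,k,\alpha)$ such that every solution to \eqref{eq:mfg} of index at most $k$ satisfies
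\[
\|u\|_{C^{2,\alpha}}+\|m\|_{C^{2,\alpha}}+\|1/m\|_{L^\infty}\le C .
\]
\end{thm}

\begin{thm}[Optimality of the dimension]\label{thm:counter}
Let $d\ge10$ and $\lambda>0$. There exist a smooth $f$ satisfying (H2) for every $\theta>0$, data $(V_n,m_{0,n})$ satisfying (H1) with a common constant $A$, and corresponding stable solutions $(u_n,m_n)$ of index zero, such that $\max m_n\to\infty$.
\end{thm}

Theorem~\ref{thm:counter} is proved in Appendix~\ref{app:counter}. In Sections \ref{sec:reform} to \ref{sec:nine} we assume (H1), (H2) and (H3), and $(u,m)$ is a solution of index at most $k$. Unless otherwise stated, $C$ and $c$ denote positive constants depending only on $d,\lambda,A,\theta,A_f$ and $k$. The functions $g$, $p$ and $\gamma$ are evaluated at $m$.

\section{Reformulation of the MFG system}\label{sec:reform}

Set
\[
\ell=-\max u,\qquad\phi=\sqrt m,\qquad\psi=u+\ell+\log m .
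\]
Then $Dm+mDu=mD\psi$, and a direct computation turns \eqref{eq:mfg} into
\begin{gather}
\diver(mD\psi)=\lambda(m-m_0),\label{eq:psi}\\
-\frac{2\Delta\phi}\phi=g-V+\lambda u+\frac12|D\psi|^2+\lambda\frac{m_0}m-\lambda .\label{eq:phi}
\end{gather}
We will keep track of three quantities which are not yet known to be bounded:
\[
\omega=(1+\ell_+)^{1/2},\qquad\Psi=1+\|\psi\|_{L^\infty},\qquad\Theta=\omega+\Psi .
\]
We write $X\lesssim Y$ if $X\le C\Theta^CY$.

\begin{lem}\label{lem:pointwise}
Let $W=V-g-\lambda u$. Then
\[
\ell\ge-C,\qquad W\le C\omega^2,\qquad m\ge c\,\omega^{-2},\qquad|\psi|\le C\omega+\log_+m .
\]
\end{lem}

\begin{proof}
The first bound follows from the maximum principle for $u$. We use the Hopf-Cole variables $a=e^{-u/2}$ and $b=m/a$, as in \cite{Gu}. They solve
\begin{equation}\label{eq:ab}
-2\Delta a+Wa=0,\qquad-2\Delta b+(W+2\lambda)b=2\lambda m_0/a .
\end{equation}
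Let $\tau^2=2+2\lambda+\max W_+$, and let $\mathcal K$ be the kernel of $\tau^2(\tau^2-\Delta)^{-1}=\tau^2\int_0^\infty e^{-\tau^2t}e^{t\Delta}dt$. It is a probability density. Restricting the integral to $1/\tau\le t\le2/\tau$ shows that $\mathcal K\ge e^{-C\tau}$.

By \eqref{eq:ab}, we have $(\tau^2-\Delta)a\ge\tau^2a/2$ and $(\tau^2-\Delta)b\ge\lambda/(Aa)$. Hence
\[
a\ge\tfrac12\,\mathcal K*a,\qquad b\ge\frac\lambda{A\tau^2}\,\mathcal K*\frac1a .
\]
The Cauchy-Schwarz inequality gives $m=ab\ge c\tau^{-2}$. It also gives
\[
\min a\cdot\min b\ge e^{-C\tau}\int a\int\frac1a\ge e^{-C\tau}.
\]
Therefore $1\le a/\min a\le e^{C\tau}m$, that is,
\begin{equation}\label{eq:oscu}
0\le-u-\ell\le C\tau+2\log m .
\end{equation}
Together with \eqref{eq:structure}, this yields $W\le\lambda\ell+C\tau$. Thus $\tau^2\le\lambda\ell_++C\tau$, and so $\tau\le C\omega$. The bounds on $W$ and $m$ follow, and the bound on $\psi$ follows from \eqref{eq:oscu}.
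\end{proof}

Let $0=\mu_0<\mu_1\le\cdots$ be the eigenvalues of $-m^{-1}\diver(mD\,\cdot)$ in $L^2(m\,dx)$, and let $0=\sigma_0<\sigma_1\le\cdots$ be those of $-\Delta$.

\begin{lem}\label{lem:integral}
For all $w\in H^1(\TT^d)$ and $n\ge1$,
\begin{gather}
\int mw^2|D\psi|^2\le4\Psi^2\int m|Dw|^2+2\lambda\Psi\int(m+m_0)w^2,\label{eq:hardy}\\
1/\mu_n\le C\,(\Psi+\omega^2/\sigma_n),\label{eq:eigen}\\
2\int|D(\phi w)|^2+\lambda\omega^2\int mw^2\le2\int m|Dw|^2+\int mw^2\big(g+\tfrac12|D\psi|^2\big)+C\int(m+m_0)w^2.\label{eq:energy}
\end{gather}
In particular, $\int m|D\psi|^2\le4\lambda\Psi$.
\end{lem}

\begin{proof}
Testing \eqref{eq:psi} with $\psi w^2$ and using Young's inequality gives \eqref{eq:hardy}. Testing it with $w^2$ and using \eqref{eq:hardy}, we get
\[
\lambda\int(m-m_0)w^2\le6\Psi\int m|Dw|^2+\frac1{6\Psi}\int mw^2|D\psi|^2\le7\Psi\int m|Dw|^2+\frac\lambda3\int(m+m_0)w^2 .
\]
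Hence $\int mw^2\le2\int m_0w^2+C\Psi\int m|Dw|^2$. If $w$ is orthogonal in $L^2(dx)$ to the first $n$ eigenfunctions of $-\Delta$, then
\[
\int m_0w^2\le A\sigma_n^{-1}\int|Dw|^2\le C\omega^2\sigma_n^{-1}\int m|Dw|^2 .
\]
The max-min principle now gives \eqref{eq:eigen}. For \eqref{eq:energy}, multiply \eqref{eq:phi} by $mw^2$ and use $u\le-\ell\le C-\omega^2$.
\end{proof}

We next separate the local and nonlocal parts of the second variation.

\begin{lem}\label{lem:Q}
If $w\in H^1(\TT^d)$ and $\int mw=0$, then
\[
Q(mw)=\int\big(m|Dw|^2+\lambda(m+m_0)w^2-m\gamma w^2\big)+\mathcal R(w),\qquad\mathcal R(w)\ge0 .
\]
If $w$ is orthogonal in $L^2(m\,dx)$ to the eigenfunctions for $\mu_0,\dots,\mu_{n-1}$, then
\[
\mathcal R(w)\le2\int mw^2|D\psi|^2+\frac{2\lambda^2}{\mu_n}\int mw^2 .
\]
\end{lem}

\begin{proof}
In \eqref{eq:Q}, write $z=mY$, so that $\diver(mY)=\lambda mw$ and $z-D\rho-\rho Du=m(Y-wD\psi-Dw)$. By \eqref{eq:psi},
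\[
-2\int m(Y-wD\psi)\cdot Dw=\lambda\int(m+m_0)w^2 .
\]
This proves the identity with $\mathcal R(w)=\min_Y\int m|Y-wD\psi|^2$. For the upper bound, take the admissible $Y$ which is a gradient. An expansion in eigenfunctions gives $\int m|Y|^2\le\lambda^2\mu_n^{-1}\int mw^2$.
\end{proof}

\begin{lem}[Localization]\label{lem:good}
There is a constant $C_1$ with the following property. Call an open set $\Omega$ \emph{good} if
\begin{equation}\label{eq:good}
\int m\gamma w^2\le\int m|Dw|^2+2\int mw^2|D\psi|^2+C_1\Theta^6\int mw^2
\end{equation}
for every Lipschitz $w$ with compact support in $\Omega$. Then, among any $k+1$ disjoint open subsets of a ball of radius $1/8$, at least one is good.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:Q} and \eqref{eq:eigen} with $n=1$, if $\int mw=0$ then
\[
Q(mw)\le\tilde Q(w):=\int m\big(|Dw|^2+(2|D\psi|^2+C\Theta^2-\gamma)w^2\big).
\]
Fix a smooth bump function $\chi\ge0$ supported away from the ball. Then $\int m\chi\ge c\omega^{-2}$ and $\tilde Q(\chi)\le C\Theta^2$. For $w$ supported in the ball, set $t=\int mw/\int m\chi$, so that $t^2\le C\omega^4\int mw^2$. Since the supports are disjoint,
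\[
Q\big(m(w-t\chi)\big)\le\tilde Q(w)+t^2\tilde Q(\chi)\le\tilde Q(w)+C\Theta^6\int mw^2 .
\]
If $C_1$ is large, $k+1$ functions with disjoint supports violating \eqref{eq:good} would therefore produce a space of dimension $k+1$ on which $Q$ is negative definite.
\end{proof}

\section{Estimates in arbitrary dimension}\label{sec:alldim}

\subsection{The density is a Muckenhoupt weight}

\begin{lem}\label{lem:cacc}
For every ball of radius $r\le1/16$, we have $\int_{B_r}|D\phi|^2\lesssim r^{-2}\int_{B_{2r}}m$.
\end{lem}

\begin{proof}
Note that $m_0\lesssim m$. If $w$ is supported in a good set, then \eqref{eq:structure}, \eqref{eq:hardy}, \eqref{eq:energy} and \eqref{eq:good} give
\begin{equation}\label{eq:goodcacc}
\int|D(\phi w)|^2+\int\big(m|g|+|p|\big)w^2\lesssim\int m\big(|Dw|^2+w^2\big).
\end{equation}
If $k=0$, then $B_{2r}$ is good and we are done.

Assume (H3)(b). Center the ball at the origin and set $M=r^{-2}\int_{B_{2r}}m$. Divide $B_{2r}\setminus B_r$ into $k+1$ annuli of equal width. One of them is good, and we let $B_{r_2}\setminus B_{r_1}$ be its middle third. By \eqref{eq:goodcacc} and \eqref{eq:hardy},
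\begin{equation}\label{eq:errors}
\int_{B_{r_2}\setminus B_{r_1}}\big(|D\phi|^2+m|g|+|p|\big)+\int_{B_{r_2}}m|D\psi|^2\lesssim M .
\end{equation}
Let $\zeta$ be a standard cutoff function between $B_{r_1}$ and $B_{r_2}$. Testing $-\Delta u+\frac12|Du|^2=W\le C\omega^2$ with $\zeta^2$ gives $\int\zeta^2|Du|^2\le C\omega^2r^{d-2}$. Hence $r\int\zeta|Du|\le C\omega r^d\lesssim M$.

We now take the gradient of \eqref{eq:phi} and multiply it by $m$. We use \eqref{eq:psi}, the relation $mD(g(m))=D(p(m))$, and the identity $mD(2\Delta\phi/\phi)=D\Delta m-4\diver(D\phi\otimes D\phi)$. This gives
\[
\diver\big(4D\phi\otimes D\phi-mD\psi\otimes D\psi\big)=D\big(\Delta m+p-\lambda m+\lambda m_0\big)+\lambda m_0Du-mDV .
\]
Test this identity with the vector field $\zeta x$, moving all derivatives from $\Delta m$ to the vector field. Also take $w=\zeta$ in \eqref{eq:energy}. By \eqref{eq:errors} and \eqref{eq:structure}, we obtain
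\[
d\int_{B_{r_1}}p\le4\int_{B_{r_1}}|D\phi|^2+C\Theta^CM,\qquad
2\int_{B_{r_1}}|D\phi|^2\le\Big(1+\frac1\theta\Big)\int_{B_{r_1}}p+C\Theta^CM .
\]
The conclusion follows because $2(1+1/\theta)<d$.
\end{proof}

\begin{lem}\label{lem:A1}
For all $y\in\TT^d$ and $r\le1/16$, we have $\fint_{B_r(y)}(m+r^2|D\phi|^2)\lesssim m(y)$.
\end{lem}

\begin{proof}
Let $\bar m(r)=\fint_{B_r(y)}m$. By Lemma~\ref{lem:cacc}, it suffices to bound $\bar m(r)$ for $r\le1/8$. If $r\ge1/(16\omega)$, then $\bar m(r)\le C\omega^d\lesssim m(y)$ by Lemma~\ref{lem:pointwise}.

Let $r\le1/(16\omega)$. Since $\Delta\phi\le C\omega^2\phi$ by \eqref{eq:phi}, the weak Harnack inequality \cite[Theorem 8.18]{GT} gives $\fint_{B_r(y)}\phi\le C\phi(y)$. Nash's inequality then yields, for $\eps\in(0,1)$,
\[
\bar m(r)\le\eps r^2\fint_{B_r(y)}|D\phi|^2+C\eps^{-d/2}m(y).
\]
By Lemma~\ref{lem:cacc}, a choice $\eps=c\Theta^{-C}$ leads to $\bar m(r)\le\frac12\bar m(2r)+C\Theta^Cm(y)$. We conclude by iteration.
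\end{proof}

We now play these polynomial constants against the logarithm in Lemma~\ref{lem:pointwise}.

\begin{prop}\label{prop:Psi}
We have $\Psi\le C\omega$.
\end{prop}

\begin{proof}
Let $w$ be Lipschitz with $|\{w\ne0\}|=\frac12|B_t|$, where $t\le1/16$. By \cite[Lemma 7.16]{GT},
\[
w^2(x)\le C\int_{B_t(x)}|w(y)||Dw(y)|\,|x-y|^{1-d}\,dy .
\]
Lemma~\ref{lem:A1} and a dyadic decomposition give $\int_{B_t(y)}m(x)|x-y|^{1-d}dx\lesssim t\,m(y)$. Integrating against $m(x)$, we get $\int mw^2\lesssim t\int m|w||Dw|$. Therefore
\begin{equation}\label{eq:FK}
\int mw^2\lesssim|\{w\ne0\}|^{2/d}\int m|Dw|^2 .
\end{equation}

Let $w_h=(|\psi|-h)_+$ and $y(h)=\int_{\{|\psi|>h\}}m\le1$. Testing \eqref{eq:psi} with $\operatorname{sign}(\psi)w_h$ gives $\int m|Dw_h|^2\lesssim y(h)$. Let $M$ be large and $h_0=C\omega+\log M$, with $C$ as in Lemma~\ref{lem:pointwise}. For $h\ge h_0$ the set $\{w_h\ne0\}$ is contained in $\{m>M\}$, so its measure is at most $1/M$. Its measure is also at most $C\omega^2y(h)$. Thus \eqref{eq:FK} gives
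\[
(h'-h)^2\,y(h')\le C\Theta^CM^{-1/d}\,y(h)^{1+1/d}\qquad\text{for }h'>h\ge h_0 .
\]
Choose $M$, polynomial in $\Theta$, so that the prefactor is at most $1$. Stampacchia's lemma \cite[Lemme 4.1]{St} gives $y(h_0+C)=0$. Hence $\Psi\le C\omega+C\log(\omega+\Psi)$, which implies the claim.
\end{proof}

\subsection{The population does not collapse}

\begin{prop}\label{prop:omega}
We have $\omega\le C$.
\end{prop}

\begin{proof}
Suppose that $\omega\to\infty$ along a sequence of solutions, whose data may vary with $A$, $A_f$ and $\theta$ fixed. Set $e=m(\gamma+C_0)$ in case (a) of (H3), and $e=m(g+C_0)$ in case (b). For a large constant $C_0$, \eqref{eq:structure} gives
\[
m+m|g|+|p|\le Ce,\qquad ce\le m\gamma+Cm ,
\]
and in case (a) also $m|\gamma|\le Ce$. By Proposition~\ref{prop:Psi}, we have $\int m|D\psi|^2\le C\omega$. So \eqref{eq:energy} implies
\begin{equation}\label{eq:energy2}
\int|D(\phi w)|^2+\omega^2\int mw^2\le C\int ew^2+C\omega\|w\|_{W^{1,\infty}}^2 .
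\end{equation}
Let $I=\int e$. Taking $w=1$, we get $\omega^2+\int|D\phi|^2\le CI$. Along a subsequence, $e/I$ converges weakly to a probability measure $\nu$.

\emph{Step 1: the support of $\nu$ is finite.} Fix a large $n$, and suppose that the support contains $n+k+1$ points. Choose $n+k+1$ smooth functions $\zeta_i$ with disjoint supports and $\int\zeta_i^2d\nu>0$. Their span contains a subspace of dimension $k+1$ which is orthogonal in $L^2(m\,dx)$ to the eigenfunctions for $\mu_0,\dots,\mu_{n-1}$. Let $w=\sum t_i\zeta_i$ belong to it, with $\sum t_i^2=1$. Lemma~\ref{lem:Q}, \eqref{eq:eigen} and \eqref{eq:energy2} give
\[
Q(mw)\le-c\int ew^2+\frac{C\omega^2}{\sigma_n}\int mw^2+O(\omega)\le-\Big(c-\frac C{\sigma_n}\Big)\int ew^2+O(\omega).
\]
The constants $c$ and $C$ do not depend on $n$, so we may assume $C/\sigma_n\le c/2$. Moreover, $\int ew^2$ is bounded from below by a positive multiple of $I\ge c\omega^2$, uniformly in $(t_i)$. So $Q$ is eventually negative definite on a space of dimension $k+1$, a contradiction.

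\emph{Step 2: dilation at an atom.} Assume that $\nu(\{0\})>0$, and let $r$ be so small that $\overline{B_{2r}}$ contains no other atom. By \eqref{eq:energy2},
\begin{equation}\label{eq:annulus}
\int_{B_{2r}\setminus B_{r/2}}\big(e+|D\phi|^2\big)=o(I).
\end{equation}
Let $X(x)=\zeta(x/r)x$, where $\zeta$ is a cutoff function between $B_1$ and $B_2$. Let $\Phi_t$ be the flow of $X$, and $\delta_t=\det D\Phi_t$. We push forward densities and fluxes by
\[
(\Phi_{t\#}m)\circ\Phi_t=m/\delta_t,\qquad(\Phi_{t\#}j)\circ\Phi_t=D\Phi_t\,j/\delta_t .
\]
These operations commute with the divergence. Set
\[
m_t=\Phi_{t\#}m,\qquad j_t=\Phi_{t\#}(mD\psi+z_t),\qquad z_t=-\lambda X\int_0^t\Phi_{-s\#}m_0\,ds .
\]
In this step $m_0$ still denotes the datum. Since $\diver z_t=\lambda(m_0-\Phi_{-t\#}m_0)$, the pair $(m_t,j_t)$ satisfies the constraint. It is a $C^2$ function of $t$ with values in $W^{1,q}\times L^q$ for every finite $q$. Hence $\mathcal J(t)=J(m_t,j_t)$ satisfies $\mathcal J'(0)=0$, and $\mathcal J''(0)\ge0$ in case (a).

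Expanding the square and using the constraint, we write $\mathcal J=\mathcal J_0+\mathcal J_1$, where
\[
\mathcal J_0=\int2|D\sqrt{m_t}|^2-G(m_t),\qquad
\mathcal J_1=\int\frac{|j_t|^2}{2m_t}+\lambda(m_t-m_0)\log m_t+Vm_t .
\]
We bound the first two derivatives at $t=0$ of each term in $\mathcal J_1$, with constants independent of $r$.
\begin{itemize}
\item The first term equals $\int|D\Phi_t(mD\psi+z_t)|^2/(2m)$, with $z_0=0$ and $|\partial_tz|+|\partial_t^2z|\le Cr$ at $t=0$. Its derivatives are bounded by $C\int(m|D\psi|^2+r^2/m)\le C\omega+Cr^2\omega^2$.
\item The derivatives of $\int m_t\log m_t=\int m\log(m/\delta_t)$ are bounded by $C$.
\item Let $P=\diver X+X\cdot D\log m$. The derivatives of $\int m_0\log m_t$ are $-\int m_0P$ and $-\int\diver(m_0X)P$. They are bounded by $C+Cr\int|D\phi|/\phi\le C+Cr\omega\sqrt I$.
\item The derivatives of $\int Vm_t$ are $\int mX\cdot DV$ and $-\int\diver(mX)\,X\cdot DV$. They are $O(\sqrt I)$.
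\end{itemize}
All these terms are bounded by $CrI+o(I)$. Next, a change of variables gives
\[
\mathcal J_0(t)=\int2\big|D\Phi_t^{-\top}\big(D\phi-\tfrac12\phi D\log\delta_t\big)\big|^2-G(m/\delta_t)\,\delta_t .
\]
For small $t$ we have $\Phi_t(x)=\exp(t)x$ on $B_{r/2}$. Set
\[
T=2\int_{B_{r/2}}|D\phi|^2,\qquad\Pi=\int_{B_{r/2}}p,\qquad\Gamma=\int_{B_{r/2}}m\gamma .
\]
The ball $B_{r/2}$ contributes $-2T+d\Pi$ to $\mathcal J_0'(0)$, and $4T-d^2(\Gamma-\Pi)$ to $\mathcal J_0''(0)$. By \eqref{eq:annulus}, its complement contributes $o(I)$ to $\mathcal J_0'(0)$, and also to $\mathcal J_0''(0)$ in case (a). In particular,
\begin{equation}\label{eq:virial}
|2T-d\Pi|\le CrI+o(I).
\end{equation}

In case (a), $\mathcal J''(0)\ge0$ and \eqref{eq:virial} give $\Gamma\le(1+2/d)\Pi+CrI+o(I)$. Since $(1+\theta)\Pi\le\Gamma+C$ and $\theta>2/d$, we get $\Gamma\le CrI+o(I)$.

In case (b), \eqref{eq:energy} with $w=\zeta(\cdot/r)$ gives $T\le(1+1/\theta)\Pi+o(I)$. Since $2(1+1/\theta)<d$, \eqref{eq:virial} yields $\Pi\le CrI+o(I)$.

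In both cases $\int_{B_{r/2}}e\le CrI+o(I)$. Thus $\nu(\{0\})\le Cr$ for every small $r$, a contradiction.
\end{proof}

\begin{cor}\label{cor:holder}
We have $\Theta+|\ell|\le C$ and $m\ge c$. For every ball of radius $r\le1/32$,
\begin{equation}\label{eq:A1}
\fint_{B_r}\big(m+r^2|D\phi|^2\big)\le C\inf_{B_r}m .
\end{equation}
Moreover $\|\psi\|_{C^{0,\beta_0}}\le C$, where $\beta_0\in(0,1)$ has the same dependence as $C$.
\end{cor}

\begin{proof}
Only the last assertion remains to be proved. By \eqref{eq:A1}, $m\ge c$ and $\int m=1$, the periodic function $m$ is an $A_1$ weight, hence an $A_2$ weight, with a controlled constant. We have $\diver(mD\psi)=\diver Z$ with $Z=\lambda D\Delta^{-1}(m-m_0)$, and
\[
|Z(y)|\le C\int(m+m_0)(x)\,|x-y|^{1-d}\,dx\le Cm(y).
\]
By Fabes-Kenig-Serapioni \cite[Theorems 2.3.12 and 2.3.15]{FKS}, a solution to such an equation satisfies a H\"older estimate depending only on $d$, the $A_2$ constant, $\|\psi\|_{L^\infty}$ and $\|Z/m\|_{L^\infty}$.
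\end{proof}

\section{Estimates up to dimension nine}\label{sec:nine}

At scales smaller than $1/\|D\psi\|_{L^\infty}$, equation \eqref{eq:phi} is a semilinear equation with a bounded potential. We need an estimate for such equations that involves no derivative of the potential. It is proved in Appendix~\ref{app:scalar}.

\begin{prop}\label{prop:scalar}
Let $3\le d\le9$ and $A_0\ge1$. Let $N\in C^1((0,\infty))$ be nonnegative, let $q$ be Lipschitz with $|q|\le1$, and let $\phi\in C^2(\overline{B_1})$ be a positive solution to $-\Delta\phi=N(\phi)+q\phi$. Set $h(t)=\inf_{B_t}\phi$, and assume that
\begin{itemize}
\item[\rm(i)] $\fint_{B_t}(\phi^2+t^2|D\phi|^2)\le A_0h(t)^2$ for $0<t\le1$;
\item[\rm(ii)] among any $k+1$ disjoint open subsets of $B_1$, there is one in which
\begin{equation}\label{eq:stab}
\int N'(\phi)\xi^2\le\int|D\xi|^2+\xi^2\quad\text{for all compactly supported Lipschitz }\xi .
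\end{equation}
\end{itemize}
Then $\phi(0)\le C(d,k,A_0)\,h(1)$. Moreover, the numbers $\eps(t)=\frac t{h(t)}\fint_{B_t}|D\phi|$ satisfy
\[
\sum_{i\ge0}\eps(2^{-i})^\tau\le C(d,k,A_0,\tau)\quad\text{for every }\tau>0 .
\]
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K=1+\|D\psi\|_{L^\infty}$.

\emph{Step 1: the density at the scale $1/K$.} Since $u=\psi-\ell-\log m$, equation \eqref{eq:phi} reads $-\Delta\phi=N(\phi)+q\phi$, where
\[
N(s)=\tfrac s2\big(g(s^2)-\lambda\log s^2+A_f\big)\ge0,\qquad|q|\le CK^2,
\]
and $q$ is Lipschitz. We have $N'(\phi)=N(\phi)/\phi+\gamma-\lambda$. For $\xi=\phi w$,
\[
\int m|Dw|^2=\int|D\xi|^2-\big(N(\phi)/\phi+q\big)\xi^2 .
\]
So in a good set, \eqref{eq:good} implies $\int N'(\phi)\xi^2\le\int|D\xi|^2+CK^2\xi^2$.

Let $r=c/K$ with $c$ small. By Lemma~\ref{lem:good} and \eqref{eq:A1}, Proposition~\ref{prop:scalar} applies to $\phi(x_0+r\,\cdot)$ for every $x_0$. If $d\le2$, then $k=0$ and we regard $\phi$ as a function of three variables, which preserves (i) and \eqref{eq:stab}. We obtain
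\begin{equation}\label{eq:harnack}
m(x_0)\le C\inf_{B_r(x_0)}m\qquad\text{for every }x_0\in\TT^d .
\end{equation}
Fix $x_0$. Let $r_i=2^{-i-2}r$ and $B^i=B_{r_i}(x_0)$, and set
\[
a_i=m\Big/\fint_{B^i}m,\qquad\eps_i=\fint_{B^i}|a_i-1| .
\]
By \eqref{eq:harnack}, we have $c\le a_i\le C$ on $B_{r/2}(x_0)$. By Proposition~\ref{prop:scalar} and Poincar\'e's inequality, $\sum_i\eps_i^\tau\le C_\tau$ for every $\tau>0$.

\emph{Step 2: the gradient of $\psi$.} In $B_{r/2}(x_0)$ we have $|\diver(a_iD\psi)|\le C$. Set
\[
D_i=r_i+\Big(\fint_{B^i}|D\psi|^2\Big)^{1/2},\qquad
X_i=\Big(\fint_{B^i}\Big|D\psi-\fint_{B^i}D\psi\Big|^2\Big)^{1/2}.
\]
Meyers' estimate \cite{Me} gives $(\fint_{B^{i+1}}|D\psi|^{2+\delta})^{1/(2+\delta)}\le CD_i$ for some $\delta\ge c$. Let $\hat\psi$ be the harmonic function in $B^{i+1}$ that equals $\psi$ on the boundary. Then $\Delta(\psi-\hat\psi)=\diver((1-a_i)D\psi)+O(1)$. By H\"older's inequality, with $\tau=\delta/(4+2\delta)$,
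\[
\Big(\fint_{B^{i+1}}|D\psi-D\hat\psi|^2\Big)^{1/2}\le C\eps_i^\tau D_i+Cr_i .
\]
The interior estimates for $\hat\psi$ then give $X_{i+n}\le C2^{-n}X_i+C_n(\eps_i^\tau D_i+r_i)$. Fix $n$ with $C2^{-n}\le1/2$, and sum over $i$. For every $l$ we get
\[
D_l\le CD_0+C\sum_{i\le l}X_i\le CD_0+C\sum_{i<l}\eps_i^\tau D_i .
\]
The discrete Gronwall lemma yields $D_l\le CD_0$, hence $|D\psi(x_0)|\le CD_0$. By Caccioppoli's inequality and Corollary~\ref{cor:holder},
\[
D_0\le Cr^{-1}\operatorname*{osc}_{B_{r/2}(x_0)}\psi+Cr\le Cr^{\beta_0-1}.
\]
As $x_0$ is arbitrary, $K\le CK^{1-\beta_0}$. Therefore $K\le C$.

\emph{Step 3: conclusion.} Now $r\ge c$, so \eqref{eq:harnack} and $\int m=1$ give
\begin{equation}\label{eq:Linfty}
c\le m\le C,\qquad|u|\le C .
\end{equation}
So far $f$ has entered the constants only through $\theta$ and $A_f$. Since $f$ is $C^1$ on $[c,C]$, the function $W$ is bounded, and \eqref{eq:ab} bounds $a$ and $b$ in $C^1$. Both are bounded away from zero. Then $W$ is bounded in $W^{1,\infty}$, and the Schauder estimates conclude the proof.
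\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Continuation of stable solutions}

Consider \eqref{eq:mfg} with the coupling $\kappa f$, where $\kappa\ge0$. The isomorphism property of \cite[Theorem 3.2]{BLS} concerns only the linearized system, which does not involve $V$. By the implicit function theorem, a stable solution at $\kappa_0$ therefore extends to a unique continuous curve of stable solutions, on a maximal interval $[\kappa_0,\kappa^*)$. One may always start from $\kappa_0=0$, where the system is triangular and its solution is stable of index zero.

\begin{cor}[End of a stable curve]\label{cor:continuation}
Let the initial solution have index $k$. Assume (H1), (H2), (H3) and $d\le9$.
\begin{itemize}
\item[\rm(i)] If $\kappa^*<\infty$, the curve is relatively compact in $C^{2,\alpha}\times C^{2,\alpha}$. Each of its limit points as $\kappa\to\kappa^*$ is a classical solution which is not stable.
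\item[\rm(ii)] Assume also that $f(0^+)=0$ and that $sp'(s)\ge(1+\theta)p(s)>0$ for all $s>0$. Then no solution has index at most $k$ when $\kappa$ is large. In particular, $\kappa^*<\infty$.
\end{itemize}
\end{cor}

\begin{proof}
By Lemma~\ref{lem:index}, the index equals $k$ along the curve. The constant $A_{\kappa f}$ is bounded for $\kappa$ in compact subsets of $(0,\infty)$. So Theorem~\ref{thm:main}, applied with a larger $\alpha$, gives compactness and a positive lower bound on $m$. If a limit point were stable, the local curve through it would meet our curve. By local uniqueness it would extend our curve beyond $\kappa^*$, which is impossible.

In case (ii), $g$ is positive and increasing, and the last two inequalities in \eqref{eq:structure} hold with $A_f=0$. Hence $A_{\kappa f}$ can be chosen independent of $\kappa\ge1$, and so can the constants in \eqref{eq:Linfty}. Integrating the first equation in \eqref{eq:mfg} gives $\kappa g(c)\le\int(V-\lambda u)\le C$.
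\end{proof}

\begin{rem}
Under the assumptions of Theorem~\ref{thm:main}, a single truncation of $f$ preserves all the solutions of index at most $k$, for all data satisfying (H1). When $V=0$, the results of \cite{BLS} on Newton's method, and on finite elements if $d\le3$, apply to the truncated system at each stable one.
\end{rem}

\subsection{Power couplings in higher dimension}

\begin{prop}\label{prop:power}
Let $f(s)=-s^\theta$, and assume (H1) and (H3). The conclusion of Theorem~\ref{thm:main} also holds if $d=10$, or if $d\ge11$ and $\theta<2/(d-4-2\sqrt{d-1})$.
\end{prop}

\begin{proof}
By Corollary~\ref{cor:holder} and Step 3 above, it suffices to bound $m$. Suppose that $M=m(x_0)=\max m\to\infty$. Rescale $a$, $b$ and $\phi$ by $x\mapsto x_0+M^{-\theta/2}x$, and divide each by its value at $x_0$. By Corollary~\ref{cor:holder}, the ratios of the three rescaled functions tend to $1$ locally uniformly, and $|u|\le C+\log M$. By \eqref{eq:ab}, along a subsequence they all converge in $C^1_{\rm loc}$ to a positive solution of $-2\Delta U=U^{1+2\theta}$ in $\RR^d$. Since $D\psi=D\log(b/a)$, the rescaled $D\psi$ tends to zero.

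In the limit, \eqref{eq:good} becomes $(1+2\theta)\int U^{2\theta}\xi^2\le2\int|D\xi|^2$, with $\xi=Uw$. By Lemma~\ref{lem:good}, this holds in $\RR^d$ in case (a), and outside a compact set in case (b). Our assumption says that $1+2\theta$ is below the Joseph-Lundgren exponent. In that range, Farina \cite[Theorems 1 and 2]{Fa} proved that there is no nonzero solution of the first kind, and none of the second kind unless $\theta=2/(d-2)$. This is a contradiction.
\end{proof}

\appendix

\section{Proof of Proposition \ref{prop:scalar}}\label{app:scalar}

Here the constants depend only on $d$, $k$ and $A_0$. We write $r=|x|$ and $S_t=B_{2t}\setminus B_t$, and for $t\le1/2$ we set
\[
E(t)=t^{2-d}\int_{S_t}|D\phi|^2,\qquad E_0(t)=t^{2-d}\int_{S_t}|\partial_r\phi|^2 .
\]
By (i), we have $E_0(t)\le E(t)\le Ch(t)^2$ and $\eps(t)\le C$. By (i) and Sobolev's inequality in $B_s$,
\begin{equation}\label{eq:h}
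h(s)^2\le h(t)^2\le C(s/t)^{d-2}h(s)^2\qquad\text{for }t\le s\le1 .
\end{equation}
Since $N\ge0$, we also have $|\Delta\phi|\le-\Delta\phi+2\phi$.

\medskip
\emph{Step 1: the radial derivative controls the gradient in $L^1$.} This is a variant of \cite[Proposition I.3]{Cab}. Choose $\rho\in(t,2t)$ such that $\int_{\partial B_\rho}|\partial_r\phi|\le Ct^{d-2}E_0(t)^{1/2}$. The divergence theorem gives
\[
\int_{B_\rho}|\Delta\phi|\le\int_{\partial B_\rho}|\partial_r\phi|+Ct^dh(t).
\]
The gradient of the Neumann function of a ball is $O(|x-y|^{1-d})$, so that
\[
\int_{B_\rho}|D\phi|\le C\rho\Big(\int_{B_\rho}|\Delta\phi|+\int_{\partial B_\rho}|\partial_r\phi|\Big).
\]
Therefore, for $t\le1/2$,
\begin{equation}\label{eq:neumann}
\eps(t)^2h(t)^2\le CE_0(t)+Ct^2h(t)^2 .
\end{equation}

\medskip
\emph{Step 2: one annulus.} Suppose that $t\le1/8$ and that \eqref{eq:stab} holds in $\Omega=\{t/4<r<8t\}$. We claim that
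\begin{equation}\label{eq:oneannulus}
t^{2-d}\int_{S_t}\phi|D^2\phi|\le Ch(t)^2,\qquad E(t)\le CE_0(4t)+Ct^2h(t)^2 .
\end{equation}
Following \cite{SZ,CFRS}, let $\mathcal A^2=|D^2\phi|^2-|D|D\phi||^2$ and $n=D\phi/|D\phi|$. Then
\begin{equation}\label{eq:hess}
|D^2\phi-\Delta\phi\,n\otimes n|\le C\mathcal A
\end{equation}
where $D\phi\ne0$, while $D^2\phi=0$ almost everywhere on $\{D\phi=0\}$.

Let $\zeta\ge0$ be a cutoff function in $\Omega$. Test the differentiated equation with $\zeta^2D\phi$, and compare with \eqref{eq:stab} for $\xi=\zeta|D\phi|$. This gives
\[
\int\mathcal A^2\zeta^2\le\int|D\phi|^2\big(|D\zeta|^2+\zeta^2\big)-\int q\phi\diver(\zeta^2D\phi).
\]
Moreover, an integration by parts gives
\begin{equation}\label{eq:lap}
\int\phi|\Delta\phi|\zeta^2\le\int\big(|D\phi|^2+2\phi^2\big)\zeta^2+2\int\phi\zeta|D\phi||D\zeta| .
\end{equation}
With $H^2=|D\phi|^2+\phi^2$, we obtain
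\begin{equation}\label{eq:SZ}
\int\mathcal A^2\zeta^2\le C\int H^2\big(|D\zeta|^2+\zeta^2\big).
\end{equation}
The first inequality in \eqref{eq:oneannulus} follows from \eqref{eq:hess}, \eqref{eq:lap}, \eqref{eq:SZ} and (i).

Next, \eqref{eq:hess} gives $\diver(|D\phi|D\phi)=|D\phi|(2\Delta\phi+O(\mathcal A))$. Consequently
\[
|D\phi||D^2\phi|\le-\tfrac12\diver(|D\phi|D\phi)+C|D\phi|(\mathcal A+\phi).
\]
We integrate this against a cutoff function and use \eqref{eq:SZ}. For every ball $B$ of radius $\rho$ with $2B\subset\Omega$, we get $\int_B|D(H^2)|\le C\rho^{-1}\int_{2B}H^2$. By Sobolev's inequality,
\[
\Big(\fint_BH^{\frac{2d}{d-1}}\Big)^{\frac{d-1}d}\le C\fint_{2B}H^2 .
\]
In a reverse H\"older inequality valid on all balls, the exponent on the right can be lowered \cite[Theorem 2]{IN}. Hence $\fint_BH^2\le C(\fint_{2B}H)^2$. Covering $S_t$ by balls of radius $t/8$, we find $E(t)\le C(t\fint_{B_{4t}}H)^2$. With \eqref{eq:neumann}, this proves the second inequality in \eqref{eq:oneannulus}.

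\medskip
\emph{Step 3: long annuli.} All radii below are powers of $1/2$. Suppose that \eqref{eq:stab} holds in $\{t_1<r<t_2\}$, with $t_2\le1$. We claim that, for some $\beta=\beta(d,A_0)\in(0,1/10]$,
\begin{equation}\label{eq:neck}
\eps(s)^2\le C(t_1/s)^\beta+C(s/t_2)^\beta\qquad\text{for }t_1\le s\le t_2 .
\end{equation}
We may assume that $64t_1\le s\le t_2/64$.

As in \cite{CFRS}, let $z=x\cdot D\phi$. It satisfies
\[
\Delta z+N'(\phi)z=2\Delta\phi-x\cdot D(q\phi),\qquad
2z\Delta\phi=\diver\big(2zD\phi-|D\phi|^2x\big)+(d-2)|D\phi|^2 .
\]
For a radial Lipschitz function $\eta$ supported in the annulus, \eqref{eq:stab} with $\xi=z\eta$ thus gives
\begin{equation}\label{eq:radial}
\int\big[(d-2)\eta^2+r(\eta^2)'\big]|D\phi|^2-\big[2r(\eta^2)'+r^2(\eta')^2\big]|\partial_r\phi|^2
\le\int z^2\eta^2-\int q\phi\diver(\eta^2z\,x).
\end{equation}
We take $\eta^2=r^{2-d}\varpi(r)\zeta(r)^2$, where
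\[
\varpi(r)=\min\big\{(r/s)^{d-2+\beta},\,(s/r)^\beta\big\}.
\]
The cutoff $\zeta$ equals $1$ on $[8t_1,t_2/8]$, vanishes outside $[4t_1,t_2/4]$, and satisfies $r|\zeta'|\le C$.

Where $\zeta=1$, the weight $\eta^2$ is a multiple of $r^{-a}$, with $a=-\beta$ or $a=d-2+\beta$. There the integrand on the left of \eqref{eq:radial} is
\[
\eta^2\Big[(d-2-a)|D\phi|^2+\frac{a(8-a)}4|\partial_r\phi|^2\Big]\ge\eta^2\Big[\frac12|\partial_r\phi|^2-\beta|D\phi|^2\Big].
\]
This inequality is the only place where $d\le9$ is used.

Let $\mathcal E=((t_1/s)^\beta+(s/t_2)^\beta)h(s)^2$. By \eqref{eq:h},
\[
\varpi(t)h(t)^2\le C\min\{t/s,s/t\}^\beta h(s)^2 .
\]
It follows that $\sum_{t\le1}\varpi(t)t^2h(t)^2\le Cs^\beta h(s)^2\le C\mathcal E$. It also follows that $\varpi(t)E(t)\le C\mathcal E$ when $t$ is within a factor $32$ of $t_1$ or of $t_2$.

By (i) and \eqref{eq:oneannulus}, each $S_t$ contributes at most $C\varpi(t)t^2h(t)^2$ to the right-hand side of \eqref{eq:radial}. With sums over $8t_1\le t\le t_2/16$, we conclude that
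\[
\sum\varpi(t)E_0(t)\le C\beta\sum\varpi(t)E(t)+C\mathcal E\le C\beta\sum\varpi(t)E_0(t)+C\mathcal E .
\]
The second inequality uses \eqref{eq:oneannulus} and $\varpi(t)\le4\varpi(4t)$. The constants do not depend on $\beta\le1/10$, so the last sum can be absorbed if $\beta$ is small. Hence $E_0(s)\le C\mathcal E$, and \eqref{eq:neck} follows from \eqref{eq:neumann}.

\medskip
\emph{Step 4: summation.} Let $\rho_0=1$. Let $\rho_{i+1}$ be the largest dyadic radius $\rho<\rho_i$ such that \eqref{eq:stab} fails in $\{\rho<r<\rho_i\}$, if there is one. By (ii), the construction stops at some $\rho_l$ with $l\le k$. Then \eqref{eq:stab} holds in $\{2\rho_{i+1}<r<\rho_i\}$ for $i<l$, and in $\{\rho<r<\rho_l\}$ for all $\rho>0$. On each of these $l+1$ ranges of scales, \eqref{eq:neck} bounds $\sum\eps(s)^\tau$ by two geometric series. This proves the summability.

Finally, Poincar\'e's inequality gives $\fint_{B_{t/2}}\phi\le(1+C\eps(t))\fint_{B_t}\phi$. Taking the product over dyadic $t$, we get $\phi(0)\le C\fint_{B_1}\phi\le Ch(1)$. \qed

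\section{Proof of Theorem \ref{thm:counter}}\label{app:counter}

We insert the classical radial solutions of the Gelfand equation into \eqref{eq:mfg}. Let $r=|x|$ and $\delta=(d-2)/2$. Since $d\ge10$, we have $2(d-2)\le\delta^2$.

\medskip
\emph{Step 1: a Hardy inequality on the torus.} Let $R<1/8$ and $Y=y(r)x/r^2$. We take $y=\delta+r$ for $r\le R$ and $y=(\delta+R)R/r$ for $R\le r\le1/8$, and we cut off $y$ between $1/8$ and $1/4$. The quantity
\[
\diver Y-|Y|^2=(ry'+2\delta y-y^2)/r^2
\]
is at least $\delta^2/r^2+1/(2r)$ in $B_R$. It is nonnegative for $R\le r\le1/8$, and at least $-CR$ elsewhere. Expanding $\int|D\xi+\xi Y|^2\ge0$, we can fix $R$ such that
\begin{equation}\label{eq:torushardy}
\int_{B_R}\Big(\frac{\delta^2}{r^2}+\frac1{2r}\Big)\xi^2\le\int|D\xi|^2+\frac\lambda4\int\xi^2\qquad\text{for all }\xi\in H^1(\TT^d).
\end{equation}

\emph{Step 2: the densities and the coupling.} Let $U_n$ be the radial solution of $-\Delta U=2(d-2)e^U$ in $\RR^d$ with $U_n(0)=n$. For $d\ge10$, it is known \cite{JL,Te} that $U_n<-2\log r$, and that $U_n\to-2\log r$ smoothly away from the origin. Integrating the equation gives $-2/r\le U_n'\le0$. We take $n$ so large that $U_n>0$ in $B_R$.

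Fix $L>0$ with $2(d-2)e^{-L}\le\lambda/4$, and a radial cutoff function $\chi$ between $B_{R/2}$ and $B_R$. For a small $\eps>0$, independent of $n$, set
\[
\phi_n=1+\eps\big(\chi(U_n+L)-(1-\chi)t_n\big),\qquad m_n=\phi_n^2 .
\]
By the intermediate value theorem, we can choose $t_n>0$, bounded independently of $n$ and $\eps$, such that $\int m_n=1$. Then $\phi_n\ge1/2$ and $m_n(0)\to\infty$.

Let $N(s)=2(d-2)\eps\,e^{(s-1)/\eps-L}$. Then $\Delta\phi_n+N(\phi_n)$ vanishes in $B_{R/2}$ and is $O(\eps)$ elsewhere. Moreover,
\begin{equation}\label{eq:Nprime}
N'(\phi_n)\le\delta^2r^{-2}\mathbf 1_{B_R}+\lambda/4 .
\end{equation}
Fix a smooth function $g_1$, independent of $\eps$, which vanishes on $[0,2]$ and equals $\lambda\log s-\lambda/s$ for $s\ge3$. Let $f=-g$ be smooth on $[0,\infty)$, with
\[
g(s)=2N(\sqrt s)/\sqrt s+g_1(s)\qquad\text{for }s\ge1/4 .
\]
For every $\theta'$, the function $s^{1-\theta'}g'(s)$ is eventually positive and increasing. So (H2) holds for every $\theta$.

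\medskip
\emph{Step 3: the data.} Let
\[
m_{0,n}=\chi+(1-\chi)(1-\eps t_n)^2+s_n\chi(1-\chi),
\]
where $s_n\in[0,C\eps]$ is chosen so that $\int m_{0,n}=1$. These densities are uniformly smooth and positive. The difference $m_n-m_{0,n}$ is radial, is supported in $\overline{B_R}$, and has zero mean. Hence \eqref{eq:psi} has a radial solution $\psi_n$ vanishing outside $B_R$, given by
\[
\psi_n'(r)=\frac\lambda{r^{d-1}m_n(r)}\int_0^r(m_n-m_{0,n})(s)\,s^{d-1}\,ds .
\]
For small $\eps$ we have $|D\log m_n|\le1/r$ in $B_R$. This gives $|\psi_n'|\le Cr$, and then $|\psi_n''|\le C$.

Set $u_n=\psi_n-\log m_n$, and define $V_n$ by \eqref{eq:phi}. Then $(u_n,m_n)$ solves \eqref{eq:mfg}. For large $n$, we have $m_n\ge3$ on a fixed ball around the origin, contained in $B_{R/2}$. On that ball
\[
V_n=\lambda\psi_n+\tfrac12|D\psi_n|^2-\lambda .
\]
Away from the origin all the functions are uniformly smooth. So $V_n$ is bounded in $W^{1,\infty}$, and (H1) holds with a common constant.

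\medskip
\emph{Step 4: stability.} We have $\gamma(m_n)=N'(\phi_n)-N(\phi_n)/\phi_n+m_ng_1'(m_n)$. The identity in Lemma~\ref{lem:Q} holds for every solution. With $\xi=\phi_nw$, it gives
\[
Q(m_nw)\ge\int|D\xi|^2+\Big(\lambda+\frac{\Delta\phi_n+N(\phi_n)}{\phi_n}-N'(\phi_n)-m_ng_1'(m_n)\Big)\xi^2 .
\]
For small $\eps$, the fraction is at least $-\lambda/4$. The term $m_ng_1'(m_n)$ is bounded independently of $n$ and $\eps$, and it vanishes unless $r\le e^{-c/\eps}$. So it is at most $\mathbf 1_{B_R}/(2r)$ for small $\eps$. By \eqref{eq:torushardy} and \eqref{eq:Nprime}, we obtain $Q(m_nw)\ge\frac\lambda4\int\xi^2$. The index is therefore zero, and the solution is stable by Lemma~\ref{lem:index}. \qed

\end{document}
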